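\documentclass[11pt]{article}
\usepackage[margin=1.1in]{geometry}
\usepackage{amsmath,amssymb,amsthm}
\usepackage{thmtools,thm-restate}
\usepackage[round]{natbib}
\usepackage{xspace}

\declaretheorem[name=Theorem]{theorem}
\declaretheorem[name=Lemma,sibling=theorem]{lemma}

\newcommand{\R}{\mathbb{R}}
\newcommand{\E}{\mathbb{E}}
\newcommand{\Prob}{\mathbb{P}}
\newcommand{\cF}{\mathcal{F}}
\newcommand{\I}[1]{\mathbf{1}\{#1\}}
\newcommand{\T}{^\top}
\newcommand{\cosoftelim}{\texttt{CoSoftElim}\xspace}
\newcommand{\softelim}{\texttt{SoftElim}\xspace}
\newcommand{\linucb}{\texttt{LinUCB}\xspace}

\title{A Short Regret Analysis of Contextual Soft Elimination}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}
\maketitle

\begin{abstract}
Contextual soft elimination is a softmax policy for linear contextual bandits, which Kveton et al.\ (2020) designed to be meta-learned by gradient ascent. Their main regret bound is $\tilde O(K^2 d \sqrt{n})$ for $K$ arms, $d$ features, and $n$ rounds. Its proof classifies arms as undersampled or oversampled and works through six cases. We replace that argument with a single decomposition of the gap, whose three terms take one line each. The policy, its tuning, and the assumptions are unchanged, and we also prove the two standard least-squares facts that we need. The shorter proof gives a better bound, by a factor of order $\sqrt{K \log n}$ in the leading term. With a per-arm confidence radius, it gives $\tilde O(K d \sqrt{n})$ regret for the same policy.
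\end{abstract}

\section{Introduction}
\label{sec:introduction}

In a \emph{contextual bandit} \citep{li10,lattimore20}, a \emph{learning agent} repeatedly sees a \emph{context}, chooses one of $K$ \emph{arms}, and receives a noisy reward from that arm alone. Its \emph{regret} is the reward lost by not choosing the best arm for each context. To keep the regret low, the agent has to \emph{explore} arms that look worse than the current favorite but whose estimates are still uncertain.

\emph{Soft elimination} does this by sampling. The weight of an arm decays like a Gaussian tail in its estimated gap, measured in units of its confidence width. \citet{kveton20} introduced the contextual version, \cosoftelim, because its probabilities can be differentiated and hence tuned on sampled problem instances. Their main regret bound shows that this tuning can start from a sound policy.

The difficulty in proving such a bound is that the policy is not optimistic. If the optimal arm is underestimated, the agent loses reward by pulling \emph{other} arms, and this loss must be charged to something that the agent learns. \citet{kveton20} do so by splitting the arms into two classes. A lemma with four cases bounds each gap through a reference arm, and a lemma with two more cases selects that arm.

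We show that none of this is needed. Our idea is to compare the regret in a round with the \emph{root mean square} width of the pulled arm, rather than its mean width. Suppose that the estimate of the optimal arm is $z$ widths below the highest estimate. Then the mean of that arm exceeds the highest estimate by at most $1 - z$ widths, and the arm is pulled with probability at least $e^{-z^2} / K$. The two quantities are linked by the elementary inequality
\[
  1 - z \le e^{-z^2 / 2}\,, \qquad z \ge 0\,.
\]
This settles the underestimation. The remaining regret is handled by the Cauchy--Schwarz inequality and the fact that a distribution on $K$ arms has entropy at most $\log K$.

Section~\ref{sec:setting} fixes the model. Section~\ref{sec:contextual} states the bound of \citet{kveton20} and our two sharper versions of it. Section~\ref{sec:mab} applies the same decomposition to their non-contextual policy. Sections~\ref{sec:related} and~\ref{sec:conclusions} cover earlier work and open questions. The complete proof of the main theorem is in Appendix~\ref{sec:regret bound}, and its new part is Lemma~\ref{lem:round}.

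\section{Problem Setting}
\label{sec:setting}

We write $[n] = \{1, \dots, n\}$, $\|x\|_M = \sqrt{x\T M x}$, and $\oplus$ for concatenation. Logarithms are natural. The notation $\tilde O$ hides logarithmic factors and treats the scale parameters $\sigma$, $\lambda$, $L$, and $L_*$ below as constants.

There are $K \ge 2$ arms, since one arm incurs no regret, and a fixed sequence of contexts $x_1, \dots, x_n \in \R^d$. Arm $i$ has an unknown parameter $\theta_{i, *} \in \R^d$. Its \emph{mean reward} and \emph{gap} in round $t$ are
\[
  \mu_{i, t} = x_t\T \theta_{i, *}\,, \qquad
  \Delta_{i, t} = \max_{j \in [K]} \mu_{j, t} - \mu_{i, t}\,.
\]
Let $\theta_* = \theta_{1, *} \oplus \dots \oplus \theta_{K, *}$, $L_* = \|\theta_*\|_2$, $L = \max_t \|x_t\|_2$, and $\Delta_{\max} = \max_{i, t} \Delta_{i, t}$. We assume that $x_t \ne 0$. A round with a zero context has no regret and changes no estimate, so it can be skipped.

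In round $t$, the agent pulls arm $I_t$ and observes $Y_t = \mu_{I_t, t} + \eta_t$. The \emph{history} $H_t$ consists of all arms and rewards before round $t$, and $\E_t[\cdot] = \E[\cdot \mid H_t]$. The noise is $\sigma^2$-sub-Gaussian for some $\sigma > 0$, that is, $\E[e^{a \eta_t} \mid H_t, I_t] \le e^{a^2 \sigma^2 / 2}$ for all $a \in \R$. The \emph{expected $n$-round regret} is $R(n) = \sum_{t = 1}^n \E[\Delta_{I_t, t}]$.

\section{Contextual Soft Elimination}
\label{sec:contextual}

We recall the policy in Section~\ref{sec:algorithm} and state its guarantees in Section~\ref{sec:theory}.

\subsection{Algorithm \cosoftelim}
\label{sec:algorithm}

The policy fits one ridge regression per arm, with regularization $\lambda > 0$,
\[
  G_{i, t} = \lambda I_d + \sum_{\ell = 1}^t \I{I_\ell = i} x_\ell x_\ell\T\,, \qquad
  \hat\theta_{i, t} = G_{i, t}^{-1} \sum_{\ell = 1}^t \I{I_\ell = i} x_\ell Y_\ell\,.
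\]
In round $t$, arm $i$ has \emph{estimate} $\hat\mu_{i, t} = x_t\T \hat\theta_{i, t - 1}$ and \emph{width} $s_{i, t} = \|x_t\|_{G_{i, t - 1}^{-1}}$. With $\hat\mu_{\max, t} = \max_j \hat\mu_{j, t}$ and a parameter $\gamma > 0$, the arm is pulled with probability
\[
  \pi_{i, t} \propto
  \exp\left[- \gamma \frac{(\hat\mu_{\max, t} - \hat\mu_{i, t})^2}{s_{i, t}^2}\right]\,.
\]
This is the policy analyzed by \citet[Section 6.2]{kveton20}, whose theorem sets the learnable projection of the contexts to the identity.

\subsection{Theory}
\label{sec:theory}

For any dimension $D$, let $\Lambda_D = D \log(1 + n L^2 / (D \lambda))$. We use the constants of \citet[Appendix D]{kveton20}, at their confidence level $\delta = 1 / n$,
\[
  c_1 = \sigma \sqrt{\Lambda_{K d} + K d \log n} + \sqrt{\lambda} L_*\,, \qquad
  c_2 = 2 \Lambda_{K d}\,.
\]

\begin{restatable}{theorem}{mainbound}
\label{thm:main}
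Let $\lambda \ge L^2$ and $\gamma = c_1^{-2}$. Then the regret of \cosoftelim satisfies
\[
  R(n) \le \left(1 + \sqrt{K} + \sqrt{\log K}\right) c_1 \sqrt{c_2 n} + \Delta_{\max}\,.
\]
In particular, $R(n) \le (12 K e + 3) c_1 \sqrt{c_2 n \log n} + (K + 1) \Delta_{\max}$.
\end{restatable}

The proof is in Appendix~\ref{sec:contextual analysis}, after a sketch. The second inequality is the theorem of \citet{kveton20}. It is $\tilde O(K^2 d \sqrt{n})$, while the first is $\tilde O(K^{3 / 2} d \sqrt{n})$.

Our proof separates the two roles of $c_1$, as the scale of the softmax and as a confidence radius. The factor $\sqrt{K}$ multiplies only the radius, which can be reduced without changing the policy.

\begin{restatable}{theorem}{perarmbound}
\label{thm:per-arm}
Let $c_0 = \sigma \sqrt{\Lambda_d + 2 \log(K n)} + \sqrt{\lambda} L_*$ and $b = \min\{c_0, c_1\}$. Under the assumptions of Theorem~\ref{thm:main},
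\[
  R(n) \le \left((1 + \sqrt{K}) \, b + c_1 \sqrt{\log K}\right) \sqrt{c_2 n} + \Delta_{\max}
  = \tilde O(K d \sqrt{n})\,.
\]
\end{restatable}

This is proved in Appendix~\ref{sec:per-arm}. It removes the factor of $K$ that \citet{kveton20} report between their bound and that of \linucb with $K d$ features \citep{abbasi11}. We do not claim that the rate is optimal, since \linucb also benefits from a per-arm radius.

\section{Multi-Armed Soft Elimination}
\label{sec:mab}

\citet[Section 5.3]{kveton20} also bound the regret of the non-contextual policy \softelim. Our decomposition gives a short proof of that bound too. The results above do not depend on this section.

Here arm $i$ has i.i.d.\ rewards in $[0, 1]$ with mean $\mu_i$. Arm $1$ is the unique optimal arm and $\Delta_i = \mu_1 - \mu_i$. The policy first pulls every arm once. In each later round, let $T_i$ be the number of past pulls of arm $i$, $\hat\mu_i$ its average reward, and $\hat\Delta_i = \max_j \hat\mu_j - \hat\mu_i$. The arm is pulled with probability $\pi_i \propto \exp[- 2 T_i \hat\Delta_i^2 / w^2]$, where $w > 0$ is a parameter.

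\begin{restatable}{theorem}{mabbound}
\label{thm:mab}
For $w = \sqrt{8}$, the regret of \softelim satisfies
\[
  R(n) \le \sum_{i = 2}^K \left(\frac{52}{\Delta_i} \log n + 2 \Delta_i\right)\,.
\]
\end{restatable}

The proof is in Appendix~\ref{sec:mab analysis}. The original bound has the same form, with $16 (2 e + 1) > 102$ in place of $52$ and $2 e + 6$ in place of $2$.

\section{Related Work}
\label{sec:related}

The closest work is that of \citet{kveton20}, and we know of no proof of their contextual bound other than theirs. We keep their reduction to a linear bandit with $K d$ features. We also keep their observation that the softmax normalizer lies in $[1, K]$, which bounds the probability of the optimal arm from below. What we remove is the division into undersampled and oversampled arms, a device similar to the saturated arms of \citet{agrawal13}, together with its thresholds and the choice of a reference arm.

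Comparing the squared regret in a round with what is learned in that round is the information-ratio method of \citet{russo16}. Its frequentist form is due to \citet{kirschner18}, and Lemma~\ref{lem:round} can be read as a bound on such a ratio for \cosoftelim. \citet{foster20} pay for the error at the optimal arm through its sampling probability, in a per-round inequality for inverse gap weighting. \citet{oh26} bound the residual left by missing optimism in a deterministic index policy.

Lemmas~\ref{lem:potential} and~\ref{lem:concentration} are not new. The first is the elliptical potential lemma \citep{dani08,abbasi11}. The second is a form of the confidence ellipsoid of \citet{abbasi11}. We derive it by their method of mixtures, applied directly to the squared loss, in the spirit of \citet{flynn23}.

The non-contextual policy goes back to \citet{honda11} and \citet{maillard11}, and the version in Section~\ref{sec:mab} first appeared in \citet{boutilier20}. \citet{bian22} prove asymptotic optimality at a smaller $w$, which Theorem~\ref{thm:mab} does not address. The last two works charge pulls of a suboptimal arm to pulls of the optimal arm, as \citet{agrawal12} did for Thompson sampling. We borrow this step, but finish with one moment bound instead of peeling.

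Two later linear variants attain $\tilde O(D \sqrt{n})$ regret in dimension $D$. The policy of \citet{bian24} is deterministic, and is analyzed by a partition into events and peeling. The policy of \citet{balagopalan25} reweights the softmax by an optimal design. Both differ from \cosoftelim, so their guarantees do not imply Theorem~\ref{thm:main}.

\section{Conclusions}
\label{sec:conclusions}

The regret bound of \cosoftelim follows from one deterministic inequality about the softmax and two standard facts about ridge regression. The inequality uses nothing about linear models, so it applies to any estimator with valid confidence widths. Two questions remain open here. One is whether a different $\gamma$ yields $\tilde O(d \sqrt{K n})$ regret. The other is what can be guaranteed after the projection of the contexts has been meta-learned.

\appendix

\section{Analysis of \cosoftelim}
\label{sec:contextual analysis}

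Appendix~\ref{sec:sketch} outlines the argument, Appendix~\ref{sec:regret bound} proves Theorem~\ref{thm:main}, and Appendix~\ref{sec:per-arm} proves Theorem~\ref{thm:per-arm}.

\subsection{Sketch}
\label{sec:sketch}

Fix a round and let $j$ be an optimal arm. The gap of arm $i$ splits as
\[
  \Delta_i
  = \underbrace{\mu_j - \hat\mu_{\max}}_{\text{missing optimism}}
  + \underbrace{\hat\mu_{\max} - \hat\mu_i}_{\text{exploration}}
  + \underbrace{\hat\mu_i - \mu_i}_{\text{estimation error}}\,.
\]
Suppose that each estimate is within $c_1$ widths of its mean, and let $\bar s$ be the root mean square width of the pulled arm. Averaged over the pulled arm, the three terms are at most $\sqrt{K} c_1 \bar s$, $\sqrt{\log K} c_1 \bar s$, and $c_1 \bar s$. The squared widths of the pulled arms sum to at most $c_2$, so $\bar s$ sums to at most $\sqrt{c_2 n}$ in expectation.

\subsection{Regret Bound}
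\label{sec:regret bound}

We start with the two standard lemmas, which the original analysis cites and we prove for completeness. In both, $u_1, \dots, u_n \in \R^D$ satisfy $\|u_t\|_2 \le L$, and $M_t = \lambda I_D + \sum_{\ell = 1}^t u_\ell u_\ell\T$.

\begin{lemma}
\label{lem:potential}
For all $t \le n$, $\log \det(M_t / \lambda) \le \Lambda_D$. If $\lambda \ge L^2$, then $\sum_{t = 1}^n \|u_t\|_{M_{t - 1}^{-1}}^2 \le 2 \Lambda_D$.
\end{lemma}
\begin{proof}
The eigenvalues of $M_t / \lambda$ have average at most $1 + n L^2 / (D \lambda)$, so the first claim is the AM--GM inequality. For the second, $v_t = \|u_t\|_{M_{t - 1}^{-1}}^2 \le L^2 / \lambda \le 1$ and $\det M_t = (1 + v_t) \det M_{t - 1}$. Hence $\sum_t v_t \le 2 \sum_t \log(1 + v_t) = 2 \log \det(M_n / \lambda) \le 2 \Lambda_D$.
\end{proof}

\begin{lemma}
\label{lem:concentration}
Let $(\cF_t)$ be a filtration, $\theta_* \in \R^D$, and $y_t = u_t\T \theta_* + \eta_t$. Suppose that $u_t$ is $\cF_{t - 1}$-measurable, and that $\eta_t$ is $\cF_t$-measurable and $\sigma^2$-sub-Gaussian given $\cF_{t - 1}$. Let $\hat\theta_t = M_t^{-1} \sum_{\ell = 1}^t u_\ell y_\ell$ and $\delta \in (0, 1]$. Then with probability at least $1 - \delta$, for all $0 \le t \le n$,
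\[
  \|\hat\theta_t - \theta_*\|_{M_t}^2
  \le \lambda \|\theta_*\|_2^2 + \sigma^2 (\Lambda_D + 2 \log(1 / \delta))\,.
\]
\end{lemma}
\begin{proof}
Define
\[
  Q_t(\theta) = \lambda \|\theta\|_2^2 + \sum_{\ell = 1}^t (y_\ell - u_\ell\T \theta)^2\,, \qquad
  N_t(\theta) = \exp\left[\frac{Q_t(\theta_*) - Q_t(\theta)}{2 \sigma^2}\right]\,.
\]
With $a = u_t\T (\theta - \theta_*)$, the ratio $N_t(\theta) / N_{t - 1}(\theta) = \exp[(2 a \eta_t - a^2) / (2 \sigma^2)]$ has conditional mean at most $1$. So $N_t(\theta)$ is a non-negative supermartingale, and by Tonelli's theorem so is its integral over $\theta$. Since $Q_t(\theta) = Q_t(\hat\theta_t) + \|\theta - \hat\theta_t\|_{M_t}^2$, that integral is Gaussian and equals a constant times
\[
  \bar N_t = \det(M_t / \lambda)^{-1 / 2}
  \exp\left[\frac{\|\hat\theta_t - \theta_*\|_{M_t}^2}{2 \sigma^2}\right]\,, \qquad
  \text{where } \bar N_0 = \exp\left[\frac{\lambda \|\theta_*\|_2^2}{2 \sigma^2}\right]\,.
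\]
By Ville's maximal inequality for non-negative supermartingales, $\Prob(\max_t \bar N_t > \bar N_0 / \delta) \le \delta$. Take logarithms and apply the first claim of Lemma~\ref{lem:potential}.
\end{proof}

\mainbound*
\begin{proof}
Let $u_t \in \R^{K d}$ have $x_t$ in block $I_t$ and zeros elsewhere, so that $Y_t = u_t\T \theta_* + \eta_t$. Then $M_t$ is block diagonal with blocks $G_{i, t}$, the estimate $\hat\theta_t$ is the concatenation of the $\hat\theta_{i, t}$, and $\|u_t\|_{M_{t - 1}^{-1}} = s_{I_t, t}$. Lemma~\ref{lem:potential} gives $\sum_t s_{I_t, t}^2 \le c_2$.

Now apply Lemma~\ref{lem:concentration} with $\delta = 1 / n$ and $\cF_{t - 1}$ generated by $(H_t, I_t)$. As $K d \ge 2$, its right-hand side is at most $c_1^2$. By the Cauchy--Schwarz inequality, $|\hat\mu_{i, t} - \mu_{i, t}| \le \|\hat\theta_{t - 1} - \theta_*\|_{M_{t - 1}} s_{i, t}$. Therefore, the event
\[
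  E_t = \{\forall i \in [K]: |\hat\mu_{i, t} - \mu_{i, t}| \le c_1 s_{i, t}\}\,,
\]
which is determined by $H_t$, fails with probability at most $1 / n$.

On $E_t$, Lemma~\ref{lem:round} below with $b = c = c_1$ gives $\E_t[\Delta_{I_t, t}] \le C (\E_t[s_{I_t, t}^2])^{1 / 2}$, where $C = (1 + \sqrt{K} + \sqrt{\log K}) c_1$. Off $E_t$, the gap is at most $\Delta_{\max}$. By the Jensen and Cauchy--Schwarz inequalities,
\[
  R(n)
  \le C \sum_{t = 1}^n \E\left[\sqrt{\E_t[s_{I_t, t}^2]}\right] + \Delta_{\max}
  \le C \sqrt{n \, \E\left[\sum_{t = 1}^n s_{I_t, t}^2\right]} + \Delta_{\max}
  \le C \sqrt{c_2 n} + \Delta_{\max}\,.
\]
For $n \ge 2$, the second claim follows from $1 + \sqrt{K} + \sqrt{\log K} \le 3 K \le (12 K e + 3) \sqrt{\log n}$. For $n = 1$, it follows from $R(1) \le \Delta_{\max}$.
\end{proof}

It remains to prove the per-round inequality. It is deterministic, so we omit the round index.

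\begin{lemma}
\label{lem:round}
Let $0 < b \le c$. For each $i \in [K]$, let $s_i > 0$ and $|\hat\mu_i - \mu_i| \le b s_i$, and define
\[
  \Delta_i = \max_k \mu_k - \mu_i\,, \qquad
  z_i = \frac{\max_k \hat\mu_k - \hat\mu_i}{c s_i}\,, \qquad
  \pi_i = \frac{e^{- z_i^2}}{\sum_k e^{- z_k^2}}\,.
\]
Then, with $\bar s = (\sum_i \pi_i s_i^2)^{1 / 2}$,
\[
  \sum_{i = 1}^K \pi_i \Delta_i \le \left(b \sqrt{K} + c \sqrt{\log K} + b\right) \bar s\,.
\]
\end{lemma}
\begin{proof}
All $z_i$ are non-negative and one of them is zero, so $e^{- z_i^2} / K \le \pi_i \le e^{- z_i^2}$. Let $j$ be an optimal arm. For every arm $i$,
\[
  \Delta_i
  \le (\hat\mu_j + b s_j) - (\hat\mu_i - b s_i)
  = (b - c z_j) s_j + c z_i s_i + b s_i\,.
\]
We average over $i \sim \pi$ and bound the three terms as
\begin{align*}
  (b - c z_j) s_j
  & \le b (1 - z_j) s_j
  \le b \, e^{- z_j^2 / 2} s_j
  \le b \sqrt{K \pi_j} \, s_j
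  \le b \sqrt{K} \, \bar s\,, \\
  c \sum_i \pi_i z_i s_i
  & \le c \, \bar s \Big(\sum_i \pi_i z_i^2\Big)^{1 / 2}
  \le c \, \bar s \Big(\sum_i \pi_i \log \frac{1}{\pi_i}\Big)^{1 / 2}
  \le c \sqrt{\log K} \, \bar s\,, \\
  b \sum_i \pi_i s_i
  & \le b \, \bar s\,.
\end{align*}
The first line uses $1 - z \le e^{- z^2 / 2}$ for $z \ge 0$, which holds because the two sides agree at zero and the right side is $1$-Lipschitz. The last two lines use the Cauchy--Schwarz inequality, and the second also uses that the entropy of $\pi$ is at most $\log K$.
\end{proof}

The order $\sqrt{K}$ in this lemma cannot be improved. Take $b = c = 1$, all $\hat\mu_i = 0$, $\mu_1 = s_1 = 1$, and $\mu_i = 0$ and $s_i \to 0$ for $i > 1$. Then $\pi$ is uniform, the left side is $1 - 1 / K$, and $\bar s \to 1 / \sqrt{K}$.

\subsection{Per-Arm Confidence Radius}
\label{sec:per-arm}

\perarmbound*
\begin{proof}
If $c_1 \le c_0$, this is Theorem~\ref{thm:main}. Otherwise, apply Lemma~\ref{lem:concentration} to each arm $i$ separately, with $D = d$, features $u_t = \I{I_t = i} x_t$, parameter $\theta_{i, *}$, and $\delta = 1 / (K n)$. Its matrix and estimate are then $G_{i, t}$ and $\hat\theta_{i, t}$, and its right-hand side is at most $c_0^2$. By a union bound over the arms, the event $E_t$ with $c_0$ in place of $c_1$ fails with probability at most $1 / n$. Repeat the last paragraph of the proof of Theorem~\ref{thm:main}, using Lemma~\ref{lem:round} with $b = c_0$ and $c = c_1$. The rate follows from $c_0 = \tilde O(\sqrt{d})$, $c_1 = \tilde O(\sqrt{K d})$, and $c_2 = \tilde O(K d)$.
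\end{proof}

\section{Analysis of \softelim}
\label{sec:mab analysis}

We use the three terms from Appendix~\ref{sec:sketch} again. This time the two random errors are squared and bounded in expectation, so no confidence event is needed.

\mabbound*
\begin{proof}
The claim is trivial for $n \le K$, so let $n > K \ge 2$. Fix an arm $i > 1$. In any round after the first $K$, let $\xi_k = \hat\mu_k - \mu_k$ and $g = \max\{\mu_1 - \max_k \hat\mu_k, 0\}$. Since $\Delta_i \le g + \hat\Delta_i + \xi_i$,
\[
  1 \le \I{\hat\Delta_i > \Delta_i / 2} + 8 \Delta_i^{-2} (g^2 + \xi_i^2)\,.
\]
If $g > 0$, then $g + \hat\Delta_1 = |\xi_1|$. Moreover, $\pi_i \le \pi_1 e^{T_1 \hat\Delta_1^2 / 4}$ always holds. Multiplying the display by $\pi_i$, we get
\[
  \pi_i \le \pi_i \I{\hat\Delta_i > \Delta_i / 2}
  + 8 \Delta_i^{-2} \left(\pi_1 \xi_1^2 e^{T_1 \xi_1^2 / 4} + \pi_i \xi_i^2\right)\,.
\]
Now sum over rounds and take expectations. Each $\pi_k$ can then be replaced by the indicator that arm $k$ is pulled, and arm $k$ is pulled at most once for each value of $T_k$.

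In the first term, rounds with $T_i \le 16 \Delta_i^{-2} \log n$ contribute at most $16 \Delta_i^{-2} \log n$. In all other rounds, the term is at most $e^{- T_i \Delta_i^2 / 16} \le 1 / n$, so they contribute at most $1$.

For the second term, draw the rewards of each arm in advance. Let $X_{k, m}$ be $m$ times the squared error of the average of the first $m$ rewards of arm $k$. The rewards have variance at most $1 / 4$, so $\E[X_{i, m}] \le 1 / 4$. Hoeffding's inequality gives $\Prob(X_{1, m} > y) \le 2 e^{- 2 y}$. Since $y e^{y / 4} \le e^y - 1$ for $y \ge 0$,
\[
  \E\left[X_{1, m} e^{X_{1, m} / 4}\right]
  \le \int_0^\infty e^y \, \Prob(X_{1, m} > y) \, \mathrm{d} y
  \le 2\,.
\]
Hence the second term contributes at most $8 \Delta_i^{-2} \sum_{m = 1}^n (2 + 1 / 4) / m \le 36 \Delta_i^{-2} \log n$, where we used $n \ge 3$.

Counting the initial pull, arm $i$ is pulled at most $52 \Delta_i^{-2} \log n + 2$ times in expectation. Multiply by $\Delta_i$ and sum over $i > 1$.
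\end{proof}

\end{document}
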